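# Intuitionistic Topological Evidence Logic over Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intuitionistic Topological Evidence Logic interprets formulas as up-sets of an ordered topological space, in a language with an interior operator and a global modality. Sedlár has axiomatised the logic of all such spaces. The standard topology of observable properties, however, is the Scott topology, which is fixed by the order. We ask which logic results when evidence is Scott open, and answer the question for all dcpos, for quasicontinuous domains and for continuous domains. The three logics are distinct and decidable, and each adds one axiom scheme to Sedlár's system. The logic of continuous domains is already the logic of countably based algebraic domains. The quasicontinuous case is different: a Baire category argument yields a formula that is valid in all countably based quasicontinuous domains but fails in one without a countable base.

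## 1 Introduction

Open sets are a standard model of properties that can be verified by observation. This view grew out of the semantics of computation [18, 19], where states form a directed complete partial order (dcpo) and the observable properties are the *Scott open* sets. Such a property persists as information grows, and it holds of a limit only if it holds of some approximation.

Topological Evidence Logic (TEL) [4] treats open sets as pieces of evidence. The formula $\Box\varphi$ says that truthful evidence supports $\varphi$. Together with a global modality $\mathrm A$, it expresses *coherent justification*, that is, support by a dense open set. De Groot and Shillito [5] interpret the intuitionistic modal logic $\mathsf{iS4}$ in *up-spaces*, where an information order governs implication and a topology of up-sets governs $\Box$. Sedlár [17] adds $\mathrm A$, shows that coherent justification remains expressible, and proves that a system $\mathit{iS4}_{\mathrm A}$ is complete for all up-spaces.

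Two of Sedlár's examples, binary words with all finite prefixes observable and languages observed through their members, carry the Scott topology. His completeness theorem does not say which principles are specific to that topology. De Groot and Shillito show that no new principles arise if one only requires the information order to be the specialisation order. Later topological and neighbourhood semantics [2, 3] also concern general classes of spaces, while Abramsky's domain logic [1] describes compact open sets and has no interior operator. To our knowledge, the intuitionistic modal logic of Scott interior has not been determined.

Our first contribution is to determine it for three main classes of domain theory. Each row below gives a scheme whose addition to $\mathit{iS4}_{\mathrm A}$ yields a sound, complete and decidable system.

| Class | Scheme | Name |
|---|---|---|
| dcpos | $\Box(\varphi\lor(\varphi\to\Box\varphi))\to(\varphi\to\Box\varphi)$ | (Sc) |
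| quasicontinuous domains | $\Box(\varphi\lor\psi)\land(\psi\to\Box\varphi)\to\Box\varphi$ | (Qc) |
| continuous domains | $\Box(\varphi\lor\psi)\to\Box\varphi\lor\Box\psi$ | (Co) |

The topological content of (Co) is well known [6], and the soundness of (Qc) rests on the known *weak one-step closure* property [15, 20]. The work lies in completeness. We find finite relational countermodels and then unfold them into domains. For (Qc), the first step uses Kruskal's theorem, a tool applied to other modal logics in [7, 8, 9, 16].

Our second contribution concerns countable bases. Requiring one does not change the logic of continuous domains. It does change the logic of quasicontinuous domains, because the language can express an instance of the Baire category theorem. The same idea shows that countably based Scott domains validate more than continuous domains do. We do not axiomatise these two stronger logics.

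Section 2 presents the semantics and proves soundness. Section 3 constructs finite countermodels, which Sections 4 and 5 turn into domains. Section 6 treats countable bases, and Section 7 lists open problems. Two auxiliary lemmas with standard proofs are proved in the appendix.

## 2 TEL over domains

This section recalls intuitionistic TEL and specialises it to Scott topologies. For background on domains, see [10, 11].

**Definition 1.** Formulas are given by
$$\varphi ::= p\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid\mathrm A\varphi,$$
with $\neg\varphi:=\varphi\to\bot$ and $\Diamond\varphi:=\neg\Box\neg\varphi$. An *up-space* is a non-empty preordered set $D$ with a topology consisting of up-sets. A *valuation* assigns an up-set $[\![p]\!]$ to each variable. The symbols $\bot,\land,\lor$ are interpreted by $\emptyset,\cap,\cup$, implication by
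$$P\Rightarrow Q:=\{x\mid{\uparrow}x\cap P\subseteq Q\},$$
and $\Box$ by the interior operator $\mathit{Int}$. The set $[\![\mathrm A\varphi]\!]$ is $D$ if $[\![\varphi]\!]=D$, and is empty otherwise. A formula is *valid* in $D$ if it denotes $D$ under every valuation.

**Definition 2** ([17]). The system $\mathit{iS4}_{\mathrm A}$ consists of intuitionistic propositional logic, the schemes K, T, 4 and necessitation for both $\Box$ and $\mathrm A$, and
$$\mathrm A\varphi\lor\mathrm A\neg\mathrm A\varphi,\qquad \mathrm A\varphi\to\Box\mathrm A\varphi,\qquad \neg\mathrm A\varphi\to\Box\neg\mathrm A\varphi.$$

We write $\mathit{Sc}$, $\mathit{Qc}$ and $\mathit{Co}$ for its extensions by the schemes (Sc), (Qc) and (Co), respectively.

**Definition 3.** A *dcpo* is a poset in which every (non-empty) directed set has a supremum. An up-set $V$ is *Scott open* if it meets each directed set whose supremum it contains. We regard every non-empty dcpo as an up-space with this topology. A dcpo is

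- *quasicontinuous* if, whenever $V$ is open and $x\in V$, there is a finite $F\subseteq V$ with $x\in\mathit{Int}({\uparrow}F)$;
- *quasialgebraic* if, moreover, $F$ can be chosen so that ${\uparrow}F$ is open;
- *continuous* or *algebraic* if the corresponding condition holds with $F$ a singleton;
- *countably based* if its Scott topology has a countable base.

A *Scott domain* is an algebraic dcpo with a least element in which every pair with an upper bound has a join.

These descriptions are equivalent to the usual ones in terms of the way-below relation [10, 11].

**Example 4.** The set $2^\infty$ of finite and infinite binary words, with the prefix order $\sqsubseteq$, is a countably based Scott domain. So is the lattice of languages over a finite alphabet. Two disjoint copies of $\omega$ with a common top element form a countably based quasialgebraic domain that is not continuous.

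The next lemma is the weak one-step closure property [15, 20].

**Lemma 5.** *Let $Y$ be a down-set of a quasicontinuous domain and let $x\in\mathit{Cl}(Y)$. Then $x\le\sup E$ for some directed $E\subseteq Y$.*

*Proof.* See Appendix A.1. ∎

**Lemma 6.** *$\mathit{Sc}$ is sound for dcpos, $\mathit{Qc}$ for quasicontinuous domains, and $\mathit{Co}$ for continuous domains.*

*Proof.* The axioms of $\mathit{iS4}_{\mathrm A}$ are valid in every up-space and its rules preserve validity. It remains to check the new schemes. Let $P,Q$ be up-sets.

(Sc) Put $U=\mathit{Int}(P\cup(P\Rightarrow\mathit{Int}P))$. It suffices to show that $U\cap P$ is open. Let $E$ be directed with $\sup E\in U\cap P$, and choose $e\in E\cap U$. If $e\in P$, we are done. Otherwise $e\in P\Rightarrow\mathit{Int}P$, so $\sup E\in\mathit{Int}P$. Hence $E$ meets $\mathit{Int}P\subseteq U\cap P$.

(Qc) Suppose that $x$ lies in $\mathit{Int}(P\cup Q)$ and in $Q\Rightarrow\mathit{Int}P$, but not in $\mathit{Int}P$. By Lemma 5, $x\le\sup E$ for a directed $E$ disjoint from $P$. Since $E$ meets $\mathit{Int}(P\cup Q)$, it meets $Q$. Thus $\sup E\in Q$, and so $\sup E\in\mathit{Int}P$. Then $E$ meets $P$, a contradiction.

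(Co) If $x\in\mathit{Int}(P\cup Q)$, then $x\in\mathit{Int}({\uparrow}y)$ for some $y\in P\cup Q$. The set ${\uparrow}y$ is contained in $P$ or in $Q$. ∎

Even (Sc) has consequences for justification. By [17], $\mathrm A\Diamond\varphi$ says that $[\![\varphi]\!]$ is dense, and $\mathrm A\Diamond\Box\varphi$ says that $\mathit{Int}[\![\varphi]\!]$ is dense.

**Proposition 7.** *The formula $\mathrm A\Diamond\Box(p\lor\neg p)\land\mathrm A\Diamond p\to\mathrm A\Diamond\Box p$ is valid in all dcpos, but not in all up-spaces.*

*Proof.* Let $P=[\![p]\!]$ and $U=[\![\Box(p\lor\neg p)]\!]$ be dense. Since $U$ is open, $U\cap P$ is dense. By (Sc), it is contained in $\mathit{Int}P$. For the second claim, take two incomparable points with the indiscrete topology, and let $p$ hold at exactly one of them. ∎

So in a dcpo, a hypothesis that no consistent evidence excludes is justified as soon as its instance of excluded middle is justified.

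## 3 Finite frames

Every finite dcpo validates $p\to\Box p$, so finite dcpos cannot supply the countermodels we need. We use finite birelational frames as an intermediate step.

**Definition 8.** A *frame* is $\langle W,\le,R\rangle$, where $W$ is finite and non-empty, $\le$ is a partial order, and $R$ is a preorder containing $\le$. It is an up-space whose open sets are the $R$-up-sets. Write $R(w)=\{u\mid wRu\}$, and write
$$y\lhd z\quad\text{iff}\quad y\le z\text{ and }zRy.$$
A frame is

- an *Sc-frame* if an up-set $P$ is open whenever $y\lhd z\in P$ implies $y\in P$;
- a *Qc-frame* if, whenever $wRu$, there are $y\lhd z$ with $w\le z$ and $y\le u$;
- a *Co-frame* if each $R(w)$ has a $\le$-least element $k(w)$.

Informally, $y\lhd z$ means that a point of type $z$ is the supremum of a chain of points of type $y$. Every Co-frame is a Qc-frame, and every Qc-frame is an Sc-frame.

Fix $L\in\{\mathit{Sc},\mathit{Qc},\mathit{Co}\}$ and a formula $\chi$ not provable in $L$. A *prime theory* is a set of formulas that contains the theorems of $L$, is closed under modus ponens, omits $\bot$, and contains a disjunct of each disjunction it contains. A pair $\langle\Delta,\nabla\rangle$ is *independent* if no finite conjunction from $\Delta$ provably implies a finite disjunction from $\nabla$. The standard *pair extension lemma* says that, for each independent pair, some prime theory includes $\Delta$ and avoids $\nabla$; see [17].

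Choose a prime theory $x_0$ omitting $\chi$. Following the anchoring method of [17], let $X$ consist of the prime theories that contain the same formulas $\mathrm A\varphi$ as $x_0$. Write $xSy$ if every formula $\Box\varphi\in x$ belongs to $y$. By the three axioms displayed in Definition 2, if $x\in X$, $y$ is prime and $xSy$, then $y\in X$. This applies in particular when $x\subseteq y$.

Pair extension provides the following *witnesses* $y\in X$ for each $x\in X$:

- **(W1)** if $\varphi\to\psi\notin x$, one with $x\subseteq y$, $\varphi\in y$ and $\psi\notin y$;
- **(W2)** if $\Box\varphi\notin x$, one with $xSy$ and $\varphi\notin y$;
- **(W3)** if $\mathrm A\varphi\notin x$, one with $\varphi\notin y$.

For (W3), extend $\langle\{\mathrm A\theta\mid\mathrm A\theta\in x\},\{\varphi\}\rangle$. The result lies in $X$ by the axiom $\mathrm A\theta\lor\mathrm A\neg\mathrm A\theta$.

Let $\Sigma$ consist of $\bot$ and the subformulas of $\chi$. Given $\Pi\supseteq\Sigma$, the *trace* of $x\in X$ is $\bar x=x\cap\Pi$. A set $W$ of traces is *saturated* if it contains $\bar x_0$ and each of its members is the trace of some $x$ with the following property: each formula of $\Sigma$ to which (W1–3) applies at $x$ has a witness whose trace is in $W$.

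**Lemma 9 (Truth Lemma).** *Let $W$ be a finite saturated set of traces and $R$ a preorder on $W$ containing $\subseteq$. Suppose that, for $\bar x,\bar y\in W$,*

1. *$xSy$ implies $\bar xR\bar y$;*
2. *$\bar xR\bar y$ and $\Box\varphi\in\bar x$ imply $\Box\varphi\in\bar y$.*

*Then $\chi$ is not valid in $\langle W,\subseteq,R\rangle$.*

*Proof.* Put $[\![p]\!]=\{a\in W\mid p\in a\}$. By induction on $\varphi\in\Sigma$, we have $a\in[\![\varphi]\!]$ iff $\varphi\in a$. For $\to$, $\Box$ and $\mathrm A$, membership implies truth by modus ponens, by condition 2 with T, and by the definition of $X$ with T, respectively. Non-membership implies falsity by saturation and condition 1. Hence $\chi$ fails at $\bar x_0$. ∎

Filtration will suffice for $\mathit{Sc}$ and $\mathit{Co}$. For $\mathit{Qc}$ we use an infinite $\Pi$ and select finitely many traces. This requires two lemmas. Write $\varphi\preceq\psi$ if $L\vdash\varphi\to\psi$.

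**Lemma 10.** *Let $\Pi$ be the closure of $\Sigma$ under $\lor$ and $\Box$. In $\langle\Pi,\preceq\rangle$, every increasing sequence of up-sets is eventually constant, and every down-set is a finite union of directed down-sets.*

*Proof.* This follows from Kruskal's theorem; see Appendix A.2. ∎

**Lemma 11.** *Let $L=\mathit{Qc}$ and $x\in X$. Let $I$ be a $\preceq$-directed set with $\Box\varphi\notin x$ for all $\varphi\in I$. Then there are $y,z\in X$ such that $x\subseteq z$, $y\subseteq z$, $zSy$ and $y\cap I=\emptyset$.*

*Proof.* By Zorn's lemma, choose $z\supseteq x$ maximal among the prime theories that avoid $\Box I=\{\Box\varphi\mid\varphi\in I\}$. We claim that
$$\varphi\in I\text{ and }\psi\notin z\quad\text{imply}\quad\Box(\varphi\lor\psi)\notin z.\tag{1}$$
By maximality, $\langle z\cup\{\psi\},\Box I\rangle$ is not independent. Since $I$ is directed, $\psi\to\Box\varphi'\in z$ for some $\varphi'\in I$ with $\varphi\preceq\varphi'$. If $\Box(\varphi\lor\psi)\in z$, then $\Box(\varphi'\lor\psi)\in z$, and (Qc) gives $\Box\varphi'\in z$. This contradiction proves (1).

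Now consider the pair
$$\langle\{\Box\theta\mid\Box\theta\in z\},\ I\cup\{\psi\mid\psi\notin z\}\rangle.$$
If it were not independent, some conjunction of boxed members of $z$ would provably imply $\varphi\lor\psi$ with $\varphi\in I$ and $\psi\notin z$. Here we use that $I$ is directed and $z$ is prime. The same conjunction would imply $\Box(\varphi\lor\psi)$, contrary to (1). Pair extension therefore gives $y$. ∎

**Theorem 12.** *For $L\in\{\mathit{Sc},\mathit{Qc},\mathit{Co}\}$, every formula $\chi$ not provable in $L$ fails in an $L$-frame.*

*Proof.* In each case we define $W$ and $R$ satisfying the hypotheses of Lemma 9 and verify the frame condition.

(i) $L=\mathit{Sc}$. Let $\Pi=\Sigma$ and let $W$ contain all traces. Let $R$ be the transitive closure of the union of $\subseteq$ and $\{(\bar x,\bar y)\mid xSy\}$.

Let $P$ be an up-set closed under $\lhd$-predecessors, and put $\alpha=\bigvee_{a\in P}\bigwedge a$. Then $\alpha\in x$ iff $\bar x\in P$. Call $x\in X$ *bad* if $\alpha\in x$ and $\Box\alpha\notin x$. If no theory is bad, then $P$ is closed under both relations generating $R$, so it is open.

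Otherwise choose a bad $x$ whose trace is $R$-maximal among the traces of bad theories. By (Sc), $\Box(\alpha\lor(\alpha\to\Box\alpha))\notin x$. By (W2) and (W1), there are $y,z$ with $xSy\subseteq z$, $\alpha\notin y$ and $z$ bad. Since $\bar xR\bar z$, maximality gives $\bar zR\bar x$, and hence $\bar zR\bar y$. Thus $\bar y\lhd\bar z\in P$ and $\bar y\notin P$, a contradiction.

(ii) $L=\mathit{Co}$. Let $\Pi=\Sigma\cup\Box\Sigma$ and let $W$ contain all traces. Put $aRb$ iff every boxed member of $a$ belongs to $b$.

For $x\in X$, the set $x'=\{\varphi\mid\Box\varphi\in x\}$ is a prime theory by (Co), and $xSx'$ by axiom 4. Suppose that $\bar xRb$ and $\varphi\in x'\cap\Pi$. If $\varphi\in\Sigma$, then $\Box\varphi\in\bar x$, so $\varphi\in b$. Otherwise $\varphi$ is itself a boxed member of $\bar x$, so again $\varphi\in b$. Hence the trace of $x'$ is the least element of $R(\bar x)$.

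(iii) $L=\mathit{Qc}$. Let $\Pi$ be as in Lemma 10. For a trace $a$, the set $a^\circ=\{\varphi\in\Pi\mid\Box\varphi\in a\}$ is a $\preceq$-up-set contained in $a$. Put $aRb$ iff $a^\circ\subseteq b^\circ$. Each member of $\Pi$ is a disjunction of members of $\Sigma$ and of $\Box\Pi$. So $a$ is determined by $a^\circ$ and $a\cap\Sigma$, and only finitely many traces share a given $a^\circ$.

For each trace $a$, fix $x\in X$ with $\bar x=a$ and write
$$\Pi\setminus a^\circ=I_1\cup\dots\cup I_n,$$
where the $I_i$ are directed down-sets. Apply Lemma 11 to $x$ and each $I_i$ to obtain $y_i,z_i$. The *successors* of $a$ are the traces $\bar y_i,\bar z_i$, together with the trace of one (W1)- or (W2)-witness for each formula of $\Sigma$ that needs one at $x$. There are finitely many successors, and all lie in $R(a)$.

Start with $\bar x_0$ and the trace of one (W3)-witness for each $\mathrm A\varphi\in\Sigma\setminus x_0$. Let $W$ be the closure of this set under successors. Then $W$ is saturated. If $W$ were infinite, König's lemma would give a path $a_0,a_1,\dots$ of distinct traces along successor edges. By Lemma 10, the increasing sequence $a_0^\circ,a_1^\circ,\dots$ would be eventually constant. Infinitely many traces would then share one $a^\circ$, which is impossible. So $W$ is finite.

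Finally, let $aRb$ in $W$. The set $\Pi\setminus b$ contains $\bot$ and is closed under $\lor$, so it is directed. It is contained in $\Pi\setminus a^\circ$, since $a^\circ\subseteq b^\circ\subseteq b$. It is therefore contained in a single $I_i$, whence $\bar y_i\subseteq b$. We also have $a\subseteq\bar z_i$ and $\bar y_i\lhd\bar z_i$. Hence $W$ is a Qc-frame. ∎

## 4 Axiomatisation of TEL over dcpos and quasicontinuous domains

We now unfold frames into dcpos. One construction serves both $\mathit{Sc}$ and $\mathit{Qc}$.

**Definition 13.** A *reduction* of an up-space $D$ to a frame $W$ is a continuous open surjection $f:D\to W$ such that $f[{\uparrow}d]={\uparrow}f(d)$ for all $d$.

**Lemma 14.** *If $D$ reduces to $W$, then every formula valid in $D$ is valid in $W$.*

*Proof.* Pull a valuation back along $f$. On up-sets, $f^{-1}$ commutes with the lattice operations. It commutes with $\Rightarrow$ by the condition on ${\uparrow}d$, with $\mathit{Int}$ by continuity and openness, and with the interpretation of $\mathrm A$ by surjectivity. ∎

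Below, $\xi,\eta$ range over infinite words and $\xi|n$ is the prefix of $\xi$ of length $n$.

**Definition 15.** For a frame $W$, the set $D(W)$ has two kinds of points. Each point $d$ has an *address* $\mathrm{ad}(d)\in2^\infty$ and a *label* $f(d)\in W$.

- A *word point* is a pair $(s,w)\in2^\infty\times W$. Its address is $s$ and its label is $w$. It is a *limit point* if $s$ is infinite.
- A *thread point* is a tuple $(\xi,n,y,z)$ with $\xi\in2^\omega$, $n\in\omega$ and $y\lhd z$. Its address is $\xi|n$ and its label is $y$. The points with fixed $\xi,y,z$ form a *thread*.

Put $d\le e$ iff both of the following hold:

1. $\mathrm{ad}(d)\sqsubseteq\mathrm{ad}(e)$ and $f(d)\le f(e)$;
2. if $d=(\xi,n,y,z)$ and $\mathrm{ad}(e)\sqsubseteq\xi$, then either $e$ is on the same thread as $d$, or $e=(\xi,u)$ with $z\le u$.

Thus a thread runs along $\xi$ towards $(\xi,z)$. Once an address has left $\xi$, only condition 1 matters.

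**Lemma 16.** *$D(W)$ is a dcpo. An up-set $V$ is Scott open iff, for each limit point $(\xi,z)\in V$ and all sufficiently large $n$, it contains $(\xi|n,z)$ and all $(\xi,n,y,z)$ with $y\lhd z$.*

*Proof.* Reflexivity is clear. No other point with the same address lies above a thread point, and antisymmetry follows. For transitivity, let $d\le e\le e'$ with $d=(\xi,n,y,z)$ and $\mathrm{ad}(e')\sqsubseteq\xi$. Then $\mathrm{ad}(e)\sqsubseteq\xi$. If $e$ is on the thread of $d$, condition 2 for $e\le e'$ gives condition 2 for $d\le e'$. Otherwise $e=(\xi,u)$ and $e'=(\xi,u')$ with $z\le u\le u'$, which again suffices.

An upper bound of the chain $((\xi|n,z))_n$, or of the thread $((\xi,n,y,z))_n$, must have address $\xi$. Hence both have supremum $(\xi,z)$. To prove the lemma, it suffices to show that each directed set $E$ without a greatest element generates the same down-set as a chain of one of these two forms.

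Passing to a tail of $E$, we may assume that all its points have the same label $y$. Their addresses form a chain. Suppose that this chain has a greatest member $s$. The points of $E$ with address $s$ form a cofinal directed subset. This subset either contains a thread point, which is then its greatest element, or equals $\{(s,y)\}$. Both cases are excluded. So the addresses are finite prefixes, of unbounded length, of some $\xi$.

If $E$ contains a point $(\xi,n,y,z)$, then all points of $E$ above it lie on its thread, and $E$ generates the same down-set as that thread. Otherwise each thread point of $E$ has the form $(\eta,n,y,z)$ with $\eta\ne\xi$. Then every point of $E$ is below $(\xi|m,y)$ for large $m$. Conversely, each $(\xi|m,y)$ is below some point of $E$. ∎

**Lemma 17.** *If $W$ is an Sc-frame, then $f$ is a reduction of $D(W)$ to $W$.*

*Proof.* The map $f$ is monotone and surjective. Every $d$ lies below a limit point $(\eta,f(d))$: choose $\eta$ extending $\mathrm{ad}(d)$, with $\eta\ne\xi$ if $d=(\xi,n,y,z)$. It follows that $f[{\uparrow}d]={\uparrow}f(d)$.

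Since $y\lhd z$ implies $zRy$, Lemma 16 shows that $f$ is continuous. Now let $V$ be open. Then $f[V]$ is an up-set. If $y\lhd z\in f[V]$, then $V$ contains a limit point $(\eta,z)$, and hence some $(\eta,n,y,z)$. So $y\in f[V]$. By the Sc-condition, $f[V]$ is open. ∎

**Lemma 18.** *If $W$ is a Qc-frame, then $D(W)$ is quasialgebraic.*

*Proof.* For a limit point $(\xi,w)$ and $m\in\omega$, define the finitely generated up-set
$$N_m(\xi,w)={\uparrow}\big(\{(\xi|m,w)\}\cup\{(\xi,m,y,z)\mid w\le z,\ y\lhd z\}\big).$$
By Lemma 16, each open set containing $(\xi,w)$ includes $N_m(\xi,w)$ for all large $m$. Every point of $N_m(\xi,w)$ has an address extending $\xi|m$ and a label in $R(w)$. The Qc-condition provides a partial converse:
$$\xi|m\sqsubseteq\mathrm{ad}(d)\not\sqsubseteq\xi\ \text{ and }\ f(d)\in R(w)\quad\text{imply}\quad d\in N_m(\xi,w).\tag{2}$$
Indeed, if $y\lhd z$, $w\le z$ and $y\le f(d)$, then $(\xi,m,y,z)\le d$.

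*Claim 1: $N_m(\xi,w)$ is open.* We apply Lemma 16 to a limit point $(\eta,u)$ of this set. If $\eta=\xi$, then $w\le u$, and for $n\ge m$ the required points lie above the listed generators. If $\eta\ne\xi$, the required points have labels in $R(u)\subseteq R(w)$, so (2) applies to them for large $n$.

*Claim 2: if $V$ is open and $d\in V$, then the limit points above $d$ are covered by finitely many sets $N_m(\xi,w)\subseteq V$.* Write $[s]$ for the set of infinite words extending $s$. It is compact in Cantor space.

First let $d=(s,w)$. The limit points above $d$ form the set $[s]\times{\uparrow}w$. For each $\xi\in[s]$, choose $m$ with $N_m(\xi,w)\subseteq V$. This set includes $[\xi|m]\times{\uparrow}w$, so compactness gives a finite subcover.

Next let $d=(\xi,n,y,z)$. Since $(\xi,z)\in V$, there is $m\ge n$ with $N_m(\xi,z)\subseteq V$. This set contains the limit points above $d$ with address $\xi$. By (2) and ${\uparrow}y\subseteq R(z)$, it also contains those with any other address in $[\xi|m]$. Each remaining limit point above $d$ lies above a word point $(t,y)$, where $t\ne\xi|m$ has length $m$ and extends $\xi|n$. There are finitely many such word points and all lie above $d$, so the first case applies to them. This proves Claim 2.

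The union of ${\uparrow}d$ and the sets supplied by Claim 2 is a finitely generated up-set inside $V$. Each of its limit points lies in one of those sets, which are open by Claim 1. By Lemma 16, the union is open. ∎

**Theorem 19.**

1. *A formula is valid in all dcpos iff it is provable in $\mathit{Sc}$.*
2. *A formula is valid in all quasicontinuous domains iff it is valid in all quasialgebraic domains of cardinality $2^{\aleph_0}$ iff it is provable in $\mathit{Qc}$.*

*Proof.* Soundness is Lemma 6. By Theorem 12, an unprovable formula fails in a frame $W$ of the appropriate kind. By Lemmas 14, 16 and 17, it fails in the dcpo $D(W)$, which has cardinality $2^{\aleph_0}$. In the second case $D(W)$ is quasialgebraic by Lemma 18. ∎

## 5 Axiomatisation of TEL over continuous domains

In $D(W)$, a limit point is approached along several unrelated chains. To obtain a continuous domain we need another construction, which will also give a countable base. Recall that the ideals (directed down-sets) of a poset form an algebraic domain under inclusion. The sets ${\uparrow}d$, for principal ideals $d$, are a base of its Scott topology [10].

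Fix a Co-frame $W$. Since $R(w)={\uparrow}k(w)$, the map $k$ is monotone and satisfies $k(k(w))=k(w)\le w$. Let $K=k[W]$. For each $c\in K$, fix a maximal element $\hat c$ of $\{w\mid k(w)=c\}$.

**Definition 20.** A *history* is a finite or infinite word over $K\cup\{*\}$ that begins with a letter from $K$ and whose letters from $K$ are weakly increasing. Let $c(s)$ be the greatest letter from $K$ in the history $s$. Put
$$B=\{(s,w)\mid s\text{ is a finite history},\ w\in W,\ c(s)\le w\}.$$
Order $B$ by the reflexive transitive closure of the following *steps* between its members, where $c\in K$:

- **(B1)** from $(s,w)$ to $(s,u)$ or to $(s{*},u)$, if $w\le u$;
- **(B2)** from $(s,w)$ to $(sc,u)$, if $w\le u$ and $\hat c\le u$;
- **(B3)** from $(s,w)$ to $(sc,u)$, if $k(w)=c$.

Let $D'(W)$ be the domain of ideals of $B$.

Thus $B$ is a countable poset whose principal ideals are finite. The second component weakly increases along (B1) and (B2). Its $k$-value weakly increases along all steps.

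For an infinite history $\xi$ with $c=c(\xi)$, put
$$Z_\xi=\begin{cases}{\uparrow}c&\text{if $c$ occurs finitely often in }\xi,\\ {\uparrow}\hat c&\text{otherwise.}\end{cases}$$
For $u\in Z_\xi$, the points $(\xi|n,u)$ with $n$ sufficiently large form a chain. Let $I_{\xi,u}$ be the ideal it generates.

**Lemma 21.** *The non-principal ideals of $B$ are exactly the $I_{\xi,u}$. Moreover, $I_{\xi,u}\subseteq I_{\eta,v}$ iff $\xi=\eta$ and $u\le v$.*

*Proof.* Each $I_{\xi,u}$ is infinite, hence non-principal. Conversely, a non-principal ideal $I$ is generated by an infinite increasing sequence, which we may refine to a sequence of steps. Its histories are prefixes, of unbounded length, of an infinite history $\xi$. Let $c=c(\xi)$. Eventually all letters of $\xi$ are $c$ or $*$.

If (B3) is used finitely often, the second component is eventually a constant $u\ge c$. If in addition $c$ occurs infinitely often in $\xi$, the (B2)-steps force $u\ge\hat c$. So $u\in Z_\xi$ and $I=I_{\xi,u}$.

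If (B3) is used infinitely often, then $c$ occurs infinitely often. Consider a sufficiently late (B3)-step, from $(s,w)$ to $(sc,u)$. By (B3), we also have $(s,w)\le(sc,\hat c)$ and $(s,\hat c)\le(sc,u)$. Hence $I=I_{\xi,\hat c}$.

For the second claim, the right-to-left direction follows from (B1). If $I_{\xi,u}\subseteq I_{\eta,v}$, then $\xi=\eta$, and for each large $n$ some sequence of steps leads from $(\xi|n,u)$ to a point $(\xi|n',v)$. If one of these sequences avoids (B3), then $u\le v$. Otherwise $c=c(\xi)$ occurs infinitely often and $k(u)\le c$. Since $\hat c\le u$, we get $k(u)=c$, and the maximality of $\hat c$ gives $u=\hat c\le v$. ∎

**Lemma 22.** *The equations $f({\downarrow}(s,w))=k(w)$ and $f(I_{\xi,u})=u$ define a reduction of $D'(W)$ to $W$.*

*Proof.* By Lemma 21, $f$ is well defined, and it is monotone on non-principal ideals. Since $k$-values increase along steps and $k(u)\le u$, it is monotone everywhere.

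For $d=I_{\xi,u}$, we have $f[{\uparrow}d]={\uparrow}u$ because $Z_\xi$ is an up-set. Now let $d={\downarrow}(s,w)$, $c=k(w)$ and $u\ge c$. Since $c(s)=k(c(s))\le c$, the word $\xi=sc{*}{*}{*}\cdots$ is a history. By (B3), $(s,w)\le(sc,u)\in I_{\xi,u}$. Hence
$$f[{\uparrow}d]={\uparrow}k(w)=R(w).$$
So $f$ maps basic open sets to open sets. Taking $s$ to be the one-letter history $k(w)$ shows that $w$ is in the range of $f$.

Finally, every ideal $d$ includes a principal ideal $d'$ with $f(d')=k(f(d))$. The open neighbourhood ${\uparrow}d'$ of $d$ is mapped onto $R(f(d))$, the least neighbourhood of $f(d)$. Thus $f$ is continuous. ∎

**Theorem 23.** *A formula is valid in all continuous domains iff it is valid in all countably based algebraic domains iff it is provable in $\mathit{Co}$.*

*Proof.* Combine Lemma 6, Theorem 12 and Lemmas 14 and 22. The domain $D'(W)$ is countably based because $B$ is countable. ∎

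**Corollary 24.** *Provability in each of $\mathit{Sc}$, $\mathit{Qc}$ and $\mathit{Co}$ is decidable.*

*Proof.* Every $L$-frame is the image under a reduction of a dcpo for which $L$ is sound, so it validates $L$. By Theorem 12, a formula is therefore unprovable iff it fails in some $L$-frame. Proofs and $L$-frames can both be enumerated effectively. ∎

Deleting all references to $\mathrm A$ from the proofs gives the same completeness and decidability results for the corresponding extensions of $\mathsf{iS4}$.

## 6 Countably based domains

Theorem 23 provides countably based countermodels, whereas $D(W)$ has continuum many threads. We show that this difference is unavoidable. We use two standard facts: quasicontinuous domains are locally compact and sober, and locally compact sober spaces are Baire spaces [10, 11]. Local compactness and sobriety pass to closed subspaces.

**Definition 25.** For distinct variables $p,q,r_1,r_2$, put
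$$\begin{aligned}
\delta&:=(\neg\Box r_1\land\neg\Box r_2\to\Box q)\land\bigwedge_{i=1,2}\big(\Box(\neg\Box r_i\to\Box q)\to\Box q\big),\\
\beta&:=\mathrm A\delta\to\Box q,\\
\theta&:=(p\lor\Box q)\land\neg\Box p\land\bigwedge_{i=1,2}(p\land\Box q\to\Box r_i\lor\neg\Box r_i).
\end{aligned}$$

Given a valuation on an up-space $D$, write
$$P=[\![p]\!],\qquad C=D\setminus[\![\Box q]\!],\qquad G_i=[\![\Box r_i]\!],\qquad H_i=C\setminus{\downarrow}G_i.$$
The formula $\neg\Box r_i\to\Box q$ denotes $D\setminus{\downarrow}H_i$, whose interior is $D\setminus\mathit{Cl}(H_i)$. So $\mathrm A\delta$ says that $H_1$ and $H_2$ are disjoint dense subsets of the closed set $C$, and $\beta$ holds everywhere iff this implies $C=\emptyset$. The formula $\mathrm A\theta$ says that
$$C\subseteq P,\qquad\mathit{Int}P=\emptyset,\qquad(P\setminus C)\cap{\downarrow}G_i\subseteq G_i\quad(i=1,2).\tag{3}$$

A set is *locally closed* if it is the intersection of an open set and a closed set.

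**Lemma 26.** *Fix a valuation on a quasicontinuous domain. If each $C\cap{\downarrow}G_i$ is a countable union of locally closed sets, then $\beta$ holds everywhere.*

*Proof.* Assume $\mathrm A\delta$. Since $H_1\cap H_2=\emptyset$, the given locally closed sets cover $C$. Each of them misses one of the dense sets $H_i$, so it has empty interior in $C$. A locally closed set with empty interior is nowhere dense. As $C$ is a Baire space, it must be empty. ∎

**Lemma 27.** *Fix a valuation satisfying (3) on a countably based quasicontinuous domain. Then each $C\cap{\downarrow}G_i$ is a countable union of locally closed sets.*

*Proof.* Write $G=G_i$. For each $N$ in a fixed countable base, put
$$O_N=\bigcup\{\mathit{Int}({\uparrow}F)\mid F\subseteq N\setminus G\text{ finite}\}.$$
We show that $C\cap{\downarrow}G=\bigcup_N C\cap(N\setminus O_N)$.

First let $x\notin{\downarrow}G$ and $x\in N$. We must show that $x\in O_N$. Choose a finite $F\subseteq N$ with $x\in\mathit{Int}({\uparrow}F)$. Suppose that $x\notin\mathit{Int}({\uparrow}(F\setminus G))$. By Lemma 5, $x\le\sup E$ for a directed $E$ disjoint from ${\uparrow}(F\setminus G)$. Since $E$ meets ${\uparrow}F$, it meets ${\uparrow}(F\cap G)\subseteq G$. Then $x\le\sup E\in G$, a contradiction.

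Conversely, let $x\in C$ and $x\le t\in G$. Suppose for a contradiction that $x\in O_N$ for every basic $N\ni x$. Since $\mathit{Int}P=\emptyset$, Lemma 5 gives a directed $E$ disjoint from $P$ with $t\le\sup E$. The down-set $Y={\downarrow}E\setminus G$ is disjoint from both $P$ and $G$.

Each basic $N\ni x$ includes a finite $F$ disjoint from $G$ with $x\in\mathit{Int}({\uparrow}F)$. As $x\le\sup E$, the set $E$ meets ${\uparrow}F$, so $F$ meets $Y$. Hence $x\in\mathit{Cl}(Y)$. Applying Lemma 5 again, we find a directed $E'\subseteq Y$ with $x\le a:=\sup E'$.

Now $a\in P$, because $x\in C\subseteq P$. Also $a\notin C$, because $C$ is a down-set inside $P$ and $E'$ misses $P$. Finally, $a\le\sup E\in G$. By (3), $a\in G$. This is impossible, since $G$ is open and $E'$ misses $G$. ∎

**Theorem 28.**

1. *The formula $\beta$ is valid in all countably based Scott domains, but fails in a countably based algebraic domain.*
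2. *The formula $\mathrm A\theta\to\beta$ is valid in all countably based quasicontinuous domains, but fails in a quasialgebraic domain of cardinality $2^{\aleph_0}$.*

*Proof.* 1. In a countably based Scott domain, each open set is a countable union of sets ${\uparrow}b$. Each ${\downarrow}{\uparrow}b$ is closed: if $E$ is a directed subset of it, then $\sup_{e\in E}(e\lor b)$ lies above both $b$ and $\sup E$. So Lemma 26 applies.

For the refutation, take the seven-point poset generated by
$$c<z_i<t_i,\qquad c<b_i<t_i\qquad(i=1,2).$$
Let $R(b_i)=R(t_i)={\uparrow}b_i$, and let $R(w)={\uparrow}c$ for $w\in\{c,z_1,z_2\}$. This is a Co-frame. Let $r_i$ hold on ${\uparrow}b_i$, and let $q$ hold outside $\{c,z_1,z_2\}$. Then
$$C=\{c,z_1,z_2\},\qquad H_1=\{z_2\},\qquad H_2=\{z_1\}.\tag{4}$$
The subspace $C$ is indiscrete, so both $H_i$ are dense in it and $\beta$ fails at $c$. Apply Lemmas 14 and 22.

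2. Validity follows from Lemmas 26 and 27. For the refutation, let $W$ be the nine-point poset generated by
$$c<z_i<t_i,\qquad b<b_i<t_i,\qquad z_i<e,\qquad b<e\qquad(i=1,2).$$
Let $R(b_i)=R(t_i)={\uparrow}b_i$, let $R(b)=R(e)={\uparrow}b$, and let $R(w)=W$ for $w\in\{c,z_1,z_2\}$.

The Qc-condition holds at each point $w$ for which $R(w)$ has a least element. For $w\in\{c,z_1,z_2\}$, it holds because $c\lhd w$, $w\le e$, $b\lhd e$ and $W={\uparrow}c\cup{\uparrow}b$.

Define the values of $q,r_1,r_2$ as in part 1, so that (4) holds again and $\beta$ fails at $c$. Put $P={\uparrow}c$. Then $C\subseteq P$. Every non-empty open set contains $b_1$ or $b_2$, so $\mathit{Int}P=\emptyset$. Also $(P\setminus C)\cap{\downarrow}G_i=\{t_i\}\subseteq G_i$. Thus (3) holds, and $\mathrm A\theta\to\beta$ fails in $W$. By Lemmas 14, 17 and 18, it fails in the quasialgebraic domain $D(W)$. ∎

**Corollary 29.** *The logics of the following classes form a strictly increasing chain: up-spaces; dcpos; quasicontinuous domains; countably based quasicontinuous domains; continuous domains; countably based Scott domains.*

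*Proof.* The fourth logic is contained in the fifth by Theorem 23. The other inclusions are immediate. We separate consecutive logics in order.

- Proposition 7 separates up-spaces from dcpos.
- The poset $a<b>c<d$ with universal $R$ is an Sc-frame. With $[\![p]\!]=\{b,c,d\}$ and $[\![q]\!]=\{a,b\}$, it refutes (Qc) at $d$. By Lemmas 14 and 17, (Qc) fails in a dcpo.
- The third separation is Theorem 28(2).
- The last domain of Example 4 refutes (Co). Let $p$ hold on one copy of $\omega$ and $q$ on the other, with both true at the top.
- The fifth separation is Theorem 28(1). ∎

## 7 Conclusion

Taking evidence to be Scott open strengthens intuitionistic TEL, and the resulting logic depends on how states are approximated. We have given complete and decidable systems for dcpos, quasicontinuous domains and continuous domains. We have also shown that a countable base adds valid principles in the quasicontinuous case and adds none in the continuous case.

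Three problems remain open. The first is to axiomatise the logics of countably based quasicontinuous domains and of countably based Scott domains; we do not know whether either is decidable. The second is the complexity of $\mathit{Qc}$, since our use of Kruskal's theorem gives no explicit bound on the size of countermodels. The third is to find the Scott-topological versions of the relevant TEL of [17]. There the Routley star reverses the information order, so a countermodel must be a self-dual dcpo, and our constructions do not provide one.

## A Technical appendix

### A.1 Proof of Lemma 5

Call a non-empty family of non-empty finite subsets of a poset *directed* if, for any members $F_1,F_2$, some member is contained in ${\uparrow}F_1\cap{\uparrow}F_2$. Rudin's lemma [10, Section III-3] states that the union of such a family has a directed subset meeting every member.

Let $\mathcal F$ consist of the finite sets $F$ with $x\in\mathit{Int}({\uparrow}F)$. It is directed by quasicontinuity. Since $x\in\mathit{Cl}(Y)$ and $Y$ is a down-set, the sets $F\cap Y$ are non-empty and also form a directed family. Hence some directed $E\subseteq Y$ meets every $F\in\mathcal F$.

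If $x\not\le\sup E$, then the complement of ${\downarrow}\sup E$ is an open neighbourhood of $x$. It includes some $F\in\mathcal F$, and this $F$ misses $E$, a contradiction. ∎

### A.2 Proof of Lemma 10

We use the following consequence of Kruskal's theorem [13, 14]. In every infinite sequence of finite rooted trees with labels from a fixed finite set, some tree maps into a later one by a map that preserves labels and the proper descendant relation.

Consider trees in which each node $v$ is labelled by a set $\ell(v)\subseteq\Sigma$. Define
$$\tau(v)=\bigvee\ell(v)\ \lor\ \bigvee\{\Box\tau(v')\mid v'\text{ is a child of }v\}.$$
Every member of $\Pi$ is provably equivalent to $\tau$ of the root of such a tree. A member of $\Sigma$ corresponds to a single node, disjunction to merging two roots, and $\Box$ to adding a new root with empty label. By axiom 4 and the monotonicity of $\Box$, we have $\Box\tau(v')\preceq\tau(v)$ whenever $v'$ is a proper descendant of $v$.

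Given an infinite sequence $\varphi_0,\varphi_1,\dots$ in $\Pi$, choose corresponding trees and pass to a subsequence with equal root labels. Kruskal's theorem gives a map $h$ from one of these trees to a later one. We may redefine $h$ to send root to root, which preserves both of its properties. Induction from the leaves gives $\tau(v)\preceq\tau(h(v))$: the labels agree, and for each child $v'$ of $v$,
$$\Box\tau(v')\preceq\Box\tau(h(v'))\preceq\tau(h(v)).$$
Hence $\varphi_i\preceq\varphi_j$ for some $i<j$. That is, $\preceq$ is a well-quasi-order on $\Pi$.

Both claims now follow as for any well-quasi-order; compare [12]. If up-sets $U_0\subsetneq U_1\subsetneq\cdots$ existed, choosing $\varphi_n\in U_{n+1}\setminus U_n$ would give a sequence with no such pair $i<j$. This proves the first claim and shows that the down-sets are well-founded under inclusion.

For the second claim, argue by induction on a down-set $Z$. If $Z$ is empty or directed, there is nothing to prove. Otherwise some $\varphi,\psi\in Z$ have no common upper bound in $Z$. Then $Z$ is the union of the strictly smaller down-sets $Z\setminus{\uparrow}\varphi$ and $Z\setminus{\uparrow}\psi$. ∎

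## References

1. S. Abramsky (1991): Domain theory in logical form. *Annals of Pure and Applied Logic* 51.
2. J. P. Aguilera, D. Fernández-Duque and L. Pacheco (2026): Polytopological semantics for intuitionistic modal logics. arXiv:2604.23234.
3. A. M. Andrade and R. A. S. Fajardo (2026): Translations between interior preorder structures and coherent neighbourhood systems for intuitionist modal logic. arXiv:2608.18947.
4. A. Baltag, N. Bezhanishvili, A. Özgün and S. Smets (2022): Justified belief, knowledge, and the topology of evidence. *Synthese* 200.
5. J. de Groot and I. Shillito (2025): Intuitionistic S4 as a logic of topological spaces. *Journal of Logic and Computation* 35(7), exae030.
6. M. Erné (2019): Web spaces and worldwide web spaces: topological aspects of domain theory. *Logical Methods in Computer Science* 15(1).
7. D. Fernández-Duque (2026): Fine selection for intuitionistic modal logic: IK4 and IGL. arXiv:2609.27078.
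8. Finite model property for path-shortening modal reduction principles (2026). Preprint, arXiv:2612.24713.
9. D. Gabelaia, A. Kurucz, F. Wolter and M. Zakharyaschev (2006): Non-primitive recursive decidability of products of modal logics with expanding domains. *Annals of Pure and Applied Logic* 142.
10. G. Gierz, K. H. Hofmann, K. Keimel, J. D. Lawson, M. Mislove and D. S. Scott (2003): *Continuous Lattices and Domains*. Cambridge University Press.
11. J. Goubault-Larrecq (2013): *Non-Hausdorff Topology and Domain Theory*. Cambridge University Press.
12. G. Higman (1952): Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2.
13. J. B. Kruskal (1960): Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society* 95.
14. C. St. J. A. Nash-Williams (1963): On well-quasi-ordering finite trees. *Proceedings of the Cambridge Philosophical Society* 59.
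15. H. Miao, Q. Li and D. Zhao: One-step closure, weak one-step closure and meet continuity. *Electronic Notes in Theoretical Informatics and Computer Science* 2.
16. M. Piazza (2026): A Kruskal decision procedure for intuitionistic modal logic IK4. arXiv:2608.10283.
17. I. Sedlár (2026): Non-classical topological evidence logic. *Advances in Modal Logic 2026*. arXiv:2606.31888.
18. M. B. Smyth (1983): Power domains and predicate transformers: a topological view. *ICALP 1983*, LNCS 154.
19. S. Vickers (1989): *Topology via Logic*. Cambridge University Press.
20. W. Wang (2022): One-step closure, ideal convergence and monotone determined space. arXiv:2212.06418.
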